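\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ip}[1]{\langle #1 \rangle}

\title{Optimal Asymmetric Random Projections by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random projection estimates $\ip{x,w}$ more accurately if the two vectors are first replaced by $Ax$ and $A^{-\top}w$ for a well chosen matrix $A$. Ryder, Karnin and Liberty identified the best choice. We give a simpler proof of their theorem. It replaces $w$ by a linear function of $x$ with the same second moment and applies the Cauchy--Schwarz inequality once. At the proposed optimum the two vectors in that inequality coincide, so equality is automatic. The same argument gives the best diagonal matrix. We also show that the formula for the minimum value in the original statement is false in general. We prove the theorem with the correct value and determine when the two agree.
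\end{abstract}

\section{Introduction}

Random projections (RPs) are a standard way to shorten vectors while roughly keeping their inner products \cite{JL}. They are usually drawn without looking at the data. Ryder, Karnin and Liberty \cite{RKL} observed that one can do better when $x$ and $w$ come from different known distributions. Replacing the pair by $Ax, A^{-\top}w$ preserves its inner product but changes the variance of the estimate, through the term
\[
\Phi(A)=\E\left[\|Ax\|^2\|A^{-\top}w\|^2\right].
\]
Their main result \cite[Theorem 3.3]{RKL} is an explicit matrix $A^*$ that minimizes $\Phi$ for independent $x$ and $w$.

In this paper we give a short proof of this result. Earlier proofs, of the theorem and of its equivalents in other fields, treat it as a problem about traces of matrices. We keep the random vectors. Independence splits $\Phi$ into two factors, and after that we may replace $w$ by any vector with the same second moment, even one that is a function of $x$. The vector $(A^*)^\top A^*x$ is such a replacement, and with it the lower bound and its attainment are read from a single line. The proof uses only matrix multiplication and the Cauchy--Schwarz inequality.

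One clause of the original statement cannot be proved, because it is false. It expresses $\Phi(A^*)$ through the eigenvalues of the two second moments, whereas the value also depends on their eigenvectors. We give a counterexample in dimension two and prove the correct formula. All other assertions of the theorem, including the optimality of the same $A^*$ among all invertible matrices, are proved as stated.

\section{Comparison with Previous Results}

Write $\Sigma_X,\Sigma_W$ for the second moments of $x,w$. The proof in \cite{RKL} applies the Cauchy--Schwarz inequality to matrix factors of $\Sigma_X$ and $\Sigma_W$ and derives an equation from the case of equality. To solve it, the authors invoke a lemma on canonical correlation analysis, stated without proof, and rotate one factor so that the product of the factors is positive definite. They must then argue that this change of factors does not affect the answer.

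The minimization itself is older. With $S=A^\top A$ it asks for the minimum of $\Tr(S\Sigma_X)\Tr(S^{-1}\Sigma_W)$, which by Alberti's theorem \cite{Alberti} is the squared fidelity of the two matrices. The corrected value below is therefore a known one. Watrous \cite[Theorem 3.19]{Watrous} proves Alberti's theorem by semidefinite duality, and also by first treating $\Sigma_X=\Sigma_W$ and then changing variables; see \cite[Proposition I.2]{FJR} for the second method. Bhatia, Jain and Lim \cite[Theorem 2]{BJL} use convexity, differentiation and the matrix geometric mean. The problem has recently reappeared in the quantization of matrix products \cite{WUSH,Sao}.

The shortest complete proof that we know in the literature is by Sao et al.\ \cite[Lemma 5.1]{Sao}; Kathuria \cite[Lemma 3.5]{Kathuria} gives a similar one for the additive version. In our notation, they pass from $A$ to $S$ and then to $H=\Sigma_X^{1/2}S\Sigma_X^{1/2}$, and set $M=\Sigma_X^{1/2}\Sigma_W\Sigma_X^{1/2}$. They apply the trace Cauchy--Schwarz inequality to $H^{1/2}$ and $H^{-1/2}M^{1/2}$, solve for the case of equality, undo the substitution, and identify $\Tr M^{1/2}$ as a sum of singular values. To obtain the theorem of \cite{RKL} one must also match the solution with $A^*$. Our proof keeps the Cauchy--Schwarz step and replaces all the others by the computation of two second moments. It never changes the variable $A$, and it takes no matrix square root beyond the diagonal one in the definition of $A^*$.

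The ingredients are classical. Our replacement for $w$ is the optimal linear coupling of Olkin and Pukelsheim \cite{OP} and of Dowson and Landau \cite{DL}. That a coupling bounds the product of traces from below is the easy half of the duality for their problem; it appears in block matrix form in the proof of \cite[Theorem 2(iii)]{BJL}. In terms of suitably rotated factors, it is also the Cauchy--Schwarz step of \cite{RKL}, and the usual bound on the nuclear norm of a product by Frobenius norms (see \cite{RFP}). Our contribution is to build the coupling from the proposed minimizer itself. As a result no factors need aligning, the inverse of $A^*$ is never computed, and attainment needs no calculation. We do not use the optimality of the coupling or any other result of these papers.

\section{Data Dependent Random Projections}\label{sec:ddrp}

Throughout, $x$ and $w$ are independent random vectors in $\R^d$ with finite second moments $\Sigma_X=\E[xx^\top]$ and $\Sigma_W=\E[ww^\top]$. They need not be centered. The vectors $\sigma_X,\sigma_W$ list the square roots of the eigenvalues of $\Sigma_X,\Sigma_W$.

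\subsection{Oblivious Random Projections}

We recall where $\Phi$ comes from. If $R$ is a $k\times d$ matrix of independent $N(0,1/k)$ entries, then for fixed $u,v$ the estimate $\ip{Ru,Rv}$ has mean $\ip{u,v}$ and variance $(\ip{u,v}^2+\|u\|^2\|v\|^2)/k$. Taking $u=Ax$, $v=A^{-\top}w$ and averaging over the data gives
\begin{equation}\label{eq:mse}
\E\left[\left(\ip{RAx,RA^{-\top}w}-\ip{x,w}\right)^2\right]=\frac{\E[\ip{x,w}^2]+\Phi(A)}{k}.
\end{equation}
For the more general projections of \cite{RKL} this becomes an upper bound, with a constant in front of $\E[\ip{x,w}^2]$. In either case $\Phi$ is the only term that depends on $A$.

\subsection{Our Solution}

Suppose we want to certify that an invertible matrix $T$ minimizes $\Phi$. Consider $w'=T^\top Tx$, the vector for which the pre-processed pair $Tx,\,T^{-\top}w'$ consists of two equal vectors. If $w'$ has the same second moment as $w$, then $\Phi(A)=\E\|Ax\|^2\,\E\|A^{-\top}w'\|^2$ for every $A$. By Cauchy--Schwarz this is at least $(\E\ip{x,w'})^2$, which does not depend on $A$, and equality holds at $A=T$. So the theorem comes down to checking the second moment of $w'$.

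\begin{theorem}[Theorem 3.3 of \cite{RKL}, with the value corrected]\label{thm:full}
Let $\Sigma_X,\Sigma_W$ be positive definite. Take any $d\times d$ factors and any singular value decomposition
\[
\Sigma_X=Q_X^\top Q_X,\qquad \Sigma_W=Q_W^\top Q_W,\qquad Q_XQ_W^\top=UDV^\top .
\]
Then $A^*=D^{1/2}U^\top Q_X^{-\top}$ minimizes $\Phi$ over all invertible matrices, and
\[
\Phi(I)=\Tr(\Sigma_X)\Tr(\Sigma_W)=\|\sigma_X\|^2\|\sigma_W\|^2,\qquad \Phi(A^*)=(\Tr D)^2 .
\]
\end{theorem}

Positive definiteness is implicit in \cite{RKL}, since without it $A^*$ is undefined or singular. After the proof we add that $A^*$ is unique up to scaling and orthogonal maps, and that $(\Tr D)^2$ is still the infimum of $\Phi$ for singular second moments.

The value printed in \cite{RKL} is $\Phi(A^*)=\ip{\sigma_X,\sigma_W}^2$. To see that this fails, take
\[
Q_X=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
Q_W=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
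Q_XQ_W^\top=\begin{pmatrix}6&3\\1&2\end{pmatrix}.
\]
Then $(\Tr D)^2=\Tr(D^2)+2\det D=50+18=68$. Both $\sigma_X$ and $\sigma_W$ have entries $3$ and $1$, so $\ip{\sigma_X,\sigma_W}^2$ is $100$ or $36$, according to their order. The error is in the last step of the original proof, which drops the rotation between the two eigenbases. The next lemma, which is not needed for Theorem~\ref{thm:full}, says what remains true. In particular, with sorted eigenvalues $A^*$ always does at least as well as was claimed.

\begin{lemma}\label{lem:spectra}
Assume the setting of Theorem~\ref{thm:full}.
\begin{enumerate}
\item[(a)] If $\sigma_X,\sigma_W$ are listed along a common orthonormal eigenbasis of $\Sigma_X,\Sigma_W$, then $\Phi(A^*)=\ip{\sigma_X,\sigma_W}^2$.
\item[(b)] If $\sigma_X,\sigma_W$ are listed in non-increasing order, then $\Phi(A^*)\le\ip{\sigma_X,\sigma_W}^2$, with equality exactly when some common orthonormal eigenbasis lists both in this order.
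\end{enumerate}
\end{lemma}

When $d$ is large one may prefer a diagonal $A$, which is cheaper to find and to apply. Then $w'$ only has to match the second moment of $w$ in each coordinate, and the same argument gives the second theorem of \cite{RKL}.

\begin{theorem}[Theorem 3.4 of \cite{RKL}]\label{thm:fast}
Suppose that all $d_X(i)=(\E x_i^2)^{1/2}$ and $d_W(i)=(\E w_i^2)^{1/2}$ are positive. The diagonal matrix $\hat A$ with entries $(d_W(i)/d_X(i))^{1/2}$ minimizes $\Phi$ over invertible diagonal matrices, and
\[
\Phi(I)=\|d_X\|^2\|d_W\|^2,\qquad \Phi(\hat A)=\ip{d_X,d_W}^2 .
\]
\end{theorem}

Appendix~\ref{sec:proofs} contains complete proofs of the three statements.

\section{Applications}

We check how the correction affects the two applications in \cite{RKL}.

\subsection{Fast Matrix Multiplication}

Let $X\in\R^{d\times n}$ and $W\in\R^{d\times m}$ have rank $d$, and let $x,w$ be uniformly random columns of them. The matrix $nmD^2$ has the same eigenvalues as $XX^\top WW^\top$, namely the nonzero squared singular values of $X^\top W$. Summing \eqref{eq:mse} over all entries, the least expected squared Frobenius error of $(RAX)^\top(RA^{-\top}W)$ is
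\[
\frac{\|X^\top W\|_F^2+\|X^\top W\|_*^2}{k},
\]
where $\|\cdot\|_*$ is the sum of the singular values. As in the quantization bound of \cite{Sao}, the optimum is determined by the product and not by the separate spectra of $X$ and $W$.

\subsection{Linear regression and classification}

Here $w$ is a regressor with an isotropic prior, which we scale so that $\Sigma_W=I$. For $T=\Sigma_X^{-1/4}$ the vector $T^\top Tx=\Sigma_X^{-1/2}x$ has second moment $I$, so $T$ is optimal. This is the pre-processing derived in \cite{RKL}. By Lemma~\ref{lem:spectra}(a), the original formula for its value is correct in this case.

\section{Future Directions}

Our argument certifies a matrix $T$ within a given family whenever $\E\|A^{-\top}w\|^2=\E\|A^{-\top}T^\top Tx\|^2$ for every $A$ in that family. Such a $T$ exists among all invertible matrices and among diagonal ones. For other families that are fast to apply, such as banded matrices, an exact match may be too much to ask. Can an approximate match be found in nearly linear time, and how close to $\Phi(A^*)$ can it come?

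\appendix

\section{Proofs of Section~\ref{sec:ddrp}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By independence $\Phi(A)=\E\|Ax\|^2\,\E\|A^{-\top}w\|^2$. This gives $\Phi(I)$, and the second factor depends on $w$ only through $\Sigma_W$.

Put $y=A^*x$ and $w'=(A^*)^\top y$. Since $Q_X^{-\top}\Sigma_XQ_X^{-1}=I$ and $UD^2U^\top=Q_X\Sigma_WQ_X^\top$,
\[
\E[yy^\top]=D,\qquad \E[w'w'^\top]=(A^*)^\top DA^*=Q_X^{-1}UD^2U^\top Q_X^{-\top}=\Sigma_W .
\]
We may therefore put $w'$ in place of $w$ in the second factor. By Cauchy--Schwarz,
\begin{equation}\label{eq:main}
\Phi(A)=\E\|Ax\|^2\,\E\|A^{-\top}w'\|^2\ \ge\ \bigl(\E\ip{Ax,A^{-\top}w'}\bigr)^2=\bigl(\E\ip{x,w'}\bigr)^2=\bigl(\E\|y\|^2\bigr)^2 .
\end{equation}
The right side is $(\Tr D)^2$. At $A=A^*$ both $Ax$ and $A^{-\top}w'$ equal $y$, so equality holds.
\end{proof}

\paragraph{Uniqueness.}
Equality in \eqref{eq:main} forces $A^{-\top}w'=cAx$ almost surely, for some $c>0$. As $\Sigma_X$ is invertible, this gives $(A^*)^\top A^*=cA^\top A$, so $A=c^{-1/2}OA^*$ with $O$ orthogonal. Conversely, $\Phi$ takes the same value on all matrices of this form.

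\paragraph{Singular second moments.}
We use the standard regularization, as in \cite{FJR,Sao}. Let $\Phi_\epsilon,D_\epsilon$ correspond to $\Sigma_X+\epsilon I$ and $\Sigma_W+\epsilon I$. For each $A$, the value $\Phi_\epsilon(A)$ decreases to $\Phi(A)$ as $\epsilon\downarrow0$. Exchanging two infima gives $\inf_A\Phi(A)=\lim_{\epsilon\downarrow0}(\Tr D_\epsilon)^2$. This limit is $(\Tr D)^2$, because $\Tr D$ is the sum of the square roots of the eigenvalues of $\Sigma_X\Sigma_W$ and so is continuous in the two matrices.

\begin{proof}[Proof of Lemma~\ref{lem:spectra}]
The matrix $D^2$ is similar to $Q_X\Sigma_WQ_X^\top$ and hence to $\Sigma_X\Sigma_W$. This proves (a).

Part (b) is a case of von Neumann's trace inequality (see \cite{Mirsky}); we include the usual proof by partial summation. Write $s_i,t_j$ for the sorted entries of $\sigma_X,\sigma_W$, and $a_i,b_j$ for corresponding orthonormal eigenvectors. Set $s_{d+1}=t_{d+1}=0$, $\alpha_p=s_p-s_{p+1}\ge0$ and $\beta_q=t_q-t_{q+1}\ge0$. With $w'$ as above, each of the families $\xi_i=\ip{a_i,x}/s_i$ and $\eta_j=\ip{b_j,w'}/t_j$ is orthonormal in $L^2$. For $c_{ij}=\ip{a_i,b_j}\E[\xi_i\eta_j]$ we have
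\[
\Tr D=\E\ip{x,w'}=\sum_{i,j}s_it_jc_{ij}=\sum_{p,q}\alpha_p\beta_qC_{pq},
\qquad\text{where } C_{pq}=\sum_{i\le p,\ j\le q}c_{ij}.
\]
Let $E_p$ be the span of $a_1,\dots,a_p$ and $F_q$ the span of $b_1,\dots,b_q$. The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_{j\le q}c_{ij}\le\Bigl(\sum_{j\le q}\ip{a_i,b_j}^2\Bigr)^{1/2}\le1 .
\]
Thus $C_{pq}\le p$, with equality only if $E_p\subseteq F_q$. Symmetrically $C_{pq}\le q$, with equality only if $F_q\subseteq E_p$. Hence
\[
\Tr D\le\sum_{p,q}\alpha_p\beta_q\min(p,q)=\sum_is_it_i .
\]
If equality holds, the spaces $E_p$ with $\alpha_p>0$ and the spaces $F_q$ with $\beta_q>0$ together form a chain under inclusion. Choose an orthonormal basis in which each of them is spanned by an initial segment. Writing $\Pi$ for orthogonal projection, the matrices $\Sigma_X^{1/2}=\sum_p\alpha_p\Pi_{E_p}$ and $\Sigma_W^{1/2}=\sum_q\beta_q\Pi_{F_q}$ are diagonal in this basis, with $i$th entries $s_i$ and $t_i$. The converse follows from (a).
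\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Independence again gives $\Phi(I)$. Put $y=\hat Ax$ and $w'=\hat A^\top y$, so that $\E y_i^2=d_X(i)d_W(i)$ and $\E[(w'_i)^2]=\E w_i^2$. For diagonal $A$, the factor $\E\|A^{-\top}w\|^2$ depends on $w$ only through the numbers $\E w_i^2$. So \eqref{eq:main} holds for every invertible diagonal $A$, its right side is $\ip{d_X,d_W}^2$, and equality holds at $A=\hat A$.
\end{proof}

\end{document}
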